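# How the number of design points limits uniform bounds for sequential stochastic kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen's sequential level-set estimation procedures rest on a uniform bound for stochastic kriging whose squared coefficient is essentially a log-determinant $L$. This paper studies how far that coefficient can be lowered when at most $k$ distinct design points are chosen and replicated adaptively. For every kernel and sub-Gaussian noise with known variance parameters, we show that $L$ can be replaced by $k\{2\log(L/k)+\log\log(L/k)+O(1)\}$ when $L\ge 3k$. For Gaussian noise with variance bounded away from zero, a fixed confidence level and large $L$, this is optimal up to the $O(1)$ term for each kernel in a smooth class on an interval. The class includes the squared exponential kernel and the Matérn kernels with $\nu>1$. Under the same conditions, the optimal squared coefficient has order $k\log(1+L/k)$ for all $k$. If $k$ counts uninterrupted runs of replications instead of distinct points, we find its exact asymptotic value at every ratio $L/k$. In the worst case over kernels, recentering the bound cannot improve the order, provided that the bound must hold under all sampling rules.

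**KEYWORDS**
adaptive replication, level-set estimation, lower bounds, self-normalized martingales, stochastic kriging

## 1 | INTRODUCTION

Level-set estimation (LSE) uses simulation to decide which inputs have a mean response above a threshold. A sequential procedure classifies an input once a confidence band there clears the threshold, so its cost depends on the width of the band. Two situations show how differently a budget can be spent.

- Staffing: an analyst has a short list of plans and replicates each of them many times.
- Capacity planning: an analyst seeks the arrival rate at which the mean delay crosses a limit, and keeps moving the design point to the latest estimate of that rate.

Zhang and Chen [19] handle both with one band, built on stochastic kriging (SK, [2]) and valid at all inputs and iterations. Apart from a term for the norm of the mean function, its half-width is $\sqrt{L+2\log(1/\delta)}$ predictive standard deviations. Here $1-\delta$ is the confidence level and $L$ is a log-determinant of the design.

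Their Lemma 1 bounds $L$ by the number $k$ of distinct design points times the logarithm of a signal-to-noise ratio. Their Section 3.4 observes that using fewer points lowers the coefficient. We ask for the smallest coefficient that is valid for given $k$ and $L$.

### 1.1 | Relation to existing results

The band in [19] is due to Kirschner and Krause [11], who build on Abbasi-Yadkori et al. [1]. Replication and adaptive batching are widely used to keep $k$ small, largely for computational reasons [3, 4, 14].

Bounds with iterated logarithms are also known. Applying a law of the iterated logarithm at each design point, as Kaufmann and Koolen [9] do for bandit arms, gives a squared coefficient of order $k+\sum_i\log\log(3n_i)$, where $n_i$ counts the replications at the $i$th point. This ignores the correlation between points and can be of order $k\log L$ when they cluster. The bounds of Whitehouse et al. [18] involve the dimension and the condition number of the design. For a single point, the sharp behavior goes back to Darling and Erdős [6].

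On the negative side, an example of Lai and Wei [12] shows that a logarithmic term is unavoidable in adaptive straight-line regression. Khamaru et al. [10] and Lattimore [13] prove lower bounds that grow with the dimension. Chen et al. [5] study scale invariance of self-normalized bounds. The width of online kernel confidence intervals was posed as a problem by Vakili et al. [17]; see Hu and Simchi-Levi [8] for recent work. *We know of no earlier result that determines the joint dependence on the log-determinant and the number of design points.*

### 1.2 | Contributions

First, we prove a uniform bound for all kernels and sub-Gaussian noise whose squared coefficient has order $k\log(1+L/k)$ for $L\ge k$ (Theorem 1). For $k\approx L/\log L$, the log-determinant bound and the point-by-point bound can both be of order $L$. Ours is of order $L\log\log L/\log L$.

Second, we prove a matching lower bound for each sufficiently smooth kernel on an interval, under Gaussian noise (Theorem 2). It is attained by a rule that follows the estimated threshold crossing. The bounds agree in their first two terms as $L/k\to\infty$. As $L\to\infty$ with $L/k\to0$, the coefficient in [19] is asymptotically optimal, constant included.

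Third, under the same conditions, we find the exact asymptotic coefficient when $k$ counts runs (Corollary 2). For constant noise variance, we show that counting distinct points gives a strictly larger value at small fixed $L/k$ (Proposition 2). We do not determine that value exactly.

Finally, for the linear kernel, no other predictor admits a coefficient of smaller order that is valid under all sampling rules (Theorem 4).

Section 2 fixes notation, Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. The proofs are in the appendices.

## 2 | BACKGROUND REVIEW

### 2.1 | Stochastic kriging

Let $K$ be a kernel on an input space $\mathcal X$ with $K(x,x)>0$. The process variance is absorbed into $K$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(x)=K(x,\cdot)$. For a positive operator $A$, write $\|g\|_A^2=\langle g,Ag\rangle$.

At step $t$, a *sampling rule* selects $x_t$ from the past data and independent randomization. It observes $y_t=f(x_t)+\varepsilon_t$, where $f\in\mathcal H$. Let $\mathcal F_{t-1}$ contain everything known before $y_t$ is seen, including $x_t$. The noise variance function $V:\mathcal X\to(0,\infty)$ is known. A step is one replication; batches of $n_0$ replications correspond to replacing $V$ by $V/n_0$.

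Put $w_t=1/V(x_t)$ and $\phi_t=\phi(x_t)$, and define
$$A_t=I+\sum_{s\le t}w_s\,\phi_s\otimes\phi_s,\qquad S_t=\sum_{s\le t}w_s\varepsilon_s\phi_s,\qquad Q_t=\|S_t\|^2_{A_t^{-1}},\qquad L_t=\log\det A_t .$$
We call a sum of weights $w_s$ a *precision*. The SK predictive mean and variance are
$$\mu_t=f-A_t^{-1}f+A_t^{-1}S_t,\qquad \sigma_t^2(x)=\|\phi(x)\|^2_{A_t^{-1}} .$$
These are the operator forms of (2) and (3) in [19], and $L_t$ is the log-determinant in (4) there.

### 2.2 | The existing uniform bound

The Cauchy–Schwarz inequality shows that
$$|\mu_t(x)-f(x)|\le(b+\|f\|)\,\sigma_t(x)\quad\text{for all }x\in\mathcal X \tag{1}$$
holds whenever $Q_t\le b^2$.

> **Assumption 1.** $\mathbb E[e^{s\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{s^2V(x_t)/2}$ for all $t$ and all real $s$.

> **Proposition 1** ([1, 11]). *Under Assumption 1, with probability at least $1-\delta$, $Q_t\le L_t+2\log(1/\delta)$ for all $t$.*

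This is also the case $R_t=0$ of Lemma 1 below, combined with Ville's inequality.

## 3 | THE OPTIMAL COEFFICIENT UNDER ADAPTIVE REPLICATION

### 3.1 | Problem setup

Let $k(t)$ be the number of distinct points among $x_1,\dots,x_t$. Let $m(t)$ be the number of *runs*, meaning maximal blocks of consecutive steps at one point. Then $k(t)\le m(t)$, with equality if the rule never returns to a point it has left.

> **Assumption 2.** Given $\mathcal F_{t-1}$, the noise $\varepsilon_t$ has distribution $\mathcal N(0,V(x_t))$.

> **Definition 1.** Fix $K$, $V$ and $\delta\in(0,1)$, and let Assumption 2 hold. Let $b_{\rm pts}(k,L)$ be the infimum of all $b\ge0$ with the following property. For every $f\in\mathcal H$ and every sampling rule, with probability at least $1-\delta$, (1) holds at all $t$ with $k(t)\le k$ and $L_t\le L$. Define $b_{\rm run}(k,L)$ in the same way, with $m(t)$ in place of $k(t)$.

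Both quantities are nondecreasing in $k$ and $L$, and
$$b_{\rm run}^2\le b_{\rm pts}^2\le L+2\log(1/\delta).$$
Any valid coefficient that is a nondecreasing function of $k(t)$ and $L_t$ is at least $b_{\rm pts}$.

The answer involves the Ornstein–Uhlenbeck (OU) process with generator $\mathcal Gv(y)=\frac12v''(y)-\frac y2v'(y)$. Put
$$T(a)=2\int_0^a e^{y^2/2}\int_0^y e^{-z^2/2}\,dz\,dy=\sum_{n\ge1}\frac{a^{2n}}{n\,(2n-1)!!}.$$
Since $\mathcal GT=1$, the mean exit time from $(-a,a)$, starting at $y$ in that interval, is $T(a)-T(y)$. Define $\Psi$ by
$$\Psi(T(a))=a^2 .$$
The series shows that $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(\ell)\le\ell$. Together with $T(a)\sim\sqrt{2\pi}\,e^{a^2/2}/a$ as $a\to\infty$, it gives
$$\Psi(\ell)=\ell-\frac{\ell^2}{6}+O(\ell^3)\quad(\ell\to0),\qquad \Psi(\ell)=2\log\ell+\log\log\ell-\log\pi+o(1)\quad(\ell\to\infty). \tag{2}$$

### 3.2 | An improved uniform bound

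> **Theorem 1.** *Let Assumption 1 hold. Fix an integer $k\ge1$, $L\ge0$ and $\delta\in(0,1)$, and put $u=1+\log(1+L/k)$. For every kernel and sampling rule, with probability at least $1-\delta$,*
> $$Q_t\le k(2u+\log u+4)+3\log(1/\delta)$$
> *at all $t$ with $k(t)\le k$ and $L_t\le L$.*

The proof is in Appendix A. When a design point first appears, we guess its eventual precision and add a fraction of the guess to the regularizer. Increasing regularizers are familiar in online learning [15]. The key step here is to encode each guess relative to the earlier guesses. The codes then sum to at most $L$, however strongly the points are correlated.

The values of $k$ and $L$ need not be fixed in advance.

> **Corollary 1.** *Let Assumption 1 hold and put $u_t=\lceil1+\log(1+L_t/k(t))\rceil$. With probability at least $1-\delta$, (1) holds at every $t\ge1$ with*
> $$b^2=k(t)(2u_t+\log u_t+4)+3\log\frac{k(t)(k(t)+1)\,u_t(u_t+1)}{\delta}.$$

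To see this, apply Theorem 1 for each pair of integers $k,u\ge1$, with $L=k(e^{u-1}-1)$ and error probability $\delta/\{k(k+1)u(u+1)\}$.

The classification guarantee in Theorem 2 of [19] uses only the coverage of the band. It therefore holds with this coefficient.

### 3.3 | A lower bound for smooth kernels

> **Assumption 3.** The space $\mathcal X$ contains a segment, identified with $[-1,1]$, on which $\inf V>0$ and $\phi$ is differentiable. Moreover, $\|\phi'(x)-\phi'(0)\|\le C_0|x|^\alpha$ for some $C_0$ and $\alpha\in(0,1]$, and $\phi(0)$ and $\phi'(0)$ are linearly independent.

The conditions on $\phi$ hold for a nonconstant stationary kernel on the line whose spectral measure has a finite moment of some order above two. This covers the squared exponential kernel used in [19] and the Matérn kernels with $\nu>1$.

Take the threshold to be zero. The following rule replicates at a point until the evidence there reaches a fixed level. It then takes a Robbins–Monro step [16] toward the estimated crossing. It modifies the design of Lai and Wei [12] by making the batch lengths stopping times.

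**Algorithm 1.** Following the estimated threshold crossing

**Input:** The number of batches $k$, a level $a>0$, and an initial precision $P_*$.

1. Set $z_1=0$ and $P_0=0$.
2. For $i=1,\dots,k$:
   - Replicate at $z_i$. Let $p_i$ and $W_i$ be the sums of $w_t$ and $w_ty_t$ over this batch, and let $P_i=P_{i-1}+p_i$.
   - End the batch as soon as $P_i\ge P_*$ and $|W_i|\ge a\sqrt{P_i}$.
   - Set $z_{i+1}=z_i-W_i/P_i$, clipped to $[-1,1]$.

> **Theorem 2.** *Let Assumptions 2 and 3 hold, and fix $\delta\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $L$ and all $1\le k\le L^2$,*
> $$b^2_{\rm run}(k,L)\ge k\,\Psi\!\left(\frac{L-C\log L}{k+C\sqrt k}\right)-C .$$

The proof, in Appendix B, applies Algorithm 1 to $f\equiv0$. Each batch adds about $a^2$ to the squared standardized error and, on average, about $T(a)$ to the log-determinant.

The resulting designs have effective dimension $\operatorname{tr}(I-A_t^{-1})\le2+o(1)$. Hence $k$ cannot be replaced by the effective dimension in Theorem 1.

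### 3.4 | The exact trade-off for runs

> **Theorem 3.** *Let Assumption 2 hold. For every kernel, $k\ge1$, $L>0$ and $s\in(0,1/2]$,*
> $$b_{\rm run}^2(k,L)\le(k+2sL)\,\Psi(L/k)+s^{-1}\log(1/\delta).$$

Appendix C proves this theorem and combines the three bounds as follows.

> **Corollary 2.** *Let Assumptions 2 and 3 hold, and fix $\delta\in(0,1)$. As $L\to\infty$, the following hold uniformly in $k\ge1$.*
>
> *(a) $b_{\rm run}^2(k,L)=(1+o(1))\,k\,\Psi(L/k)$.*
>
> *(b) $b_{\rm pts}^2(k,L)$ is of order $k\log(1+L/k)$. It equals $(1+o(1))L$ if $L/k\to0$.*
>
> *(c) For $L\ge3k$, both $b_{\rm run}^2$ and $b_{\rm pts}^2$ equal $k\{2\log(L/k)+\log\log(L/k)+O(1)\}$.*

Part (a) does not extend to distinct points.

> **Proposition 2.** *Let Assumptions 2 and 3 hold with $V$ constant. For fixed $\ell>0$ and $\delta\in(0,1)$,*
> $$\liminf_{L\to\infty}\frac{b^2_{\rm pts}(\lceil L/\ell\rceil,L)}{L}\ge1-\left(\frac{36\,\ell}{1-\delta}\right)^2 .$$

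The proof is in Appendix D. The corresponding limit for runs is $\Psi(\ell)/\ell=1-\ell/6+O(\ell^2)$. So for small $\ell$, allowing returns to old design points, as the procedures in [19] do, strictly raises the necessary coefficient.

### 3.5 | Bounds with other centers

> **Theorem 4.** *There are absolute constants $c,L_*>0$ such that the following holds for all $k\ge1$, $L\ge L_*$ and $\delta\le1/8$. Take the linear kernel on the unit ball of $\mathbb R^k$, with Gaussian noise and $V\equiv1$. Replace $\mu_t$ in Definition 1 by any function of the observed data, the same for all sampling rules. Then $b_{\rm run}^2(k,L)\ge c\,k\log(1+L/k)$.*

The proof is in Appendix E. For $k=1$, this is a form of the classical necessity of the iterated logarithm in sequential inference [7].

## 4 | NUMERICAL ILLUSTRATION

Table 1 evaluates the bounds from the series for $T$. No simulation is involved.

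**TABLE 1** Limiting bounds on $b^2/k$ as $k\to\infty$ with $\ell=L/k$ fixed, under Assumptions 2 and 3.

| Existing bound, $\ell$ | 0.26 | 1.19 | 2.89 | 9.00 | 54.9 |
|---|---|---|---|---|---|
| Upper bound for distinct points (Proposition 1 and Theorem 1) | 0.26 | 1.19 | 2.89 | 9.00 | 15.7 |
| $\Psi(\ell)$: exact for runs, lower bound for distinct points | 0.25 | 1 | 2 | 4 | 8 |

At $\ell=1.19$, no analysis can lower the squared coefficient by more than about 16%. The explicit constants in Theorem 1 begin to improve on Proposition 1 near $\ell=13$.

## 5 | CONCLUSION

For smooth kernels and Gaussian noise, the smallest valid squared coefficient of the SK uniform bound has order $k\log(1+L/k)$. The coefficient used by Zhang and Chen can be improved by an unbounded factor exactly when the log-determinant per design point is unbounded.

The lower bound for smooth kernels uses a continuum of inputs and a number of replications that can be exponential in $L$. The band fails at a data-dependent input. The result therefore leaves room for smaller coefficients on a fixed finite prediction set, or under one particular sampling rule. It also concerns the realized log-determinant rather than the maximal information gain. The exact asymptotics of $b_{\rm pts}^2/k$ at a fixed ratio $L/k$ remain open.

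## APPENDIX A. PROOF OF THEOREM 1

> **Lemma 1.** *Let Assumption 1 hold. Let $0=R_0\preceq R_1\preceq\cdots$ be finite-rank operators, with $R_t$ measurable with respect to $\mathcal F_{t-1}$. Put $g_t=\|\phi_t\|^2_{(A_{t-1}+R_t)^{-1}}$. Then*
> $$Z_t=\exp\Big(\tfrac12\|S_t\|^2_{(A_t+R_t)^{-1}}\Big)\prod_{s\le t}(1+w_sg_s)^{-1/2}$$
> *is a supermartingale with $Z_0=1$.*

*Proof.* Write $G=A_{t-1}+R_t$ and $d=\langle\phi_t,G^{-1}S_{t-1}\rangle$, and drop the index from $w_t,g_t,\varepsilon_t$. The Sherman–Morrison formula gives
$$\|S_t\|^2_{(A_t+R_t)^{-1}}=\|S_{t-1}\|^2_{G^{-1}}+D,\qquad D=\frac{2w\varepsilon d+w^2g\varepsilon^2-wd^2}{1+wg}. \tag{A1}$$
For an auxiliary variable $\zeta\sim\mathcal N(d,g)$, Gaussian integration gives
$$(1+wg)^{-1/2}e^{D/2}=\mathbb E_\zeta\exp(w\varepsilon\zeta-w\zeta^2/2).$$
By Assumption 1 and Fubini's theorem, this has conditional mean at most one. Finally, $G\succeq A_{t-1}+R_{t-1}$, so the first term on the right of (A1) is at most $\|S_{t-1}\|^2_{(A_{t-1}+R_{t-1})^{-1}}$. ∎

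*Proof of Theorem 1.* Let $z_1,z_2,\dots$ be the distinct design points in order of first appearance. Let $\mathcal J$ be the set of vectors of $k$ nonnegative integers with sum at most $L$. Then
$$|\mathcal J|=\binom{\lfloor L\rfloor+k}{k}\le\{e(1+L/k)\}^k=e^{ku}.$$

Fix $j\in\mathcal J$. Starting from $C_0=I$, define for $i\le k$
$$\lambda_i=\|\phi(z_i)\|^2_{C_{i-1}^{-1}},\qquad r_i=\frac{e^{j_i}-1}{\lambda_i},\qquad C_i=C_{i-1}+r_i\,\phi(z_i)\otimes\phi(z_i).$$
Then $\log\det C_i=j_1+\dots+j_i$ and $\|\phi(z_i)\|^2_{C_i^{-1}}=\lambda_ie^{-j_i}$. The operators $R_t=C_{\min(k(t),k)}-I$ satisfy the conditions of Lemma 1.

Suppose that step $s$ is taken at $z_i$, with $i\le k$, and that precision $p$ has already been collected there. Then $A_{s-1}+R_s\succeq C_i+p\,\phi(z_i)\otimes\phi(z_i)$. Hence
$$1+w_sg_s\le\frac{e^{j_i}/\lambda_i+p+w_s}{e^{j_i}/\lambda_i+p}.$$
These factors telescope over the visits to $z_i$. Let $p_i(t)$ be the precision collected at $z_i$ by time $t$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
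$$\|S_t\|^2_{(A_t+R_t)^{-1}}\le\sum_{i\le k(t)}\log\big(1+p_i(t)\lambda_ie^{-j_i}\big)+2ku+2\log(1/\delta) \tag{A2}$$
for all $j\in\mathcal J$ and all $t$ with $k(t)\le k$.

On this event, take any $t$ with $k(t)\le k$ and $L_t\le L$. Put $\eta=1/(2u)$. Choose successively
$$j_i=\lfloor\log(1+\eta\,p_i(t)\lambda_i)\rfloor\quad(i\le k(t)),$$
and set the remaining coordinates to zero. This is well defined because $\lambda_i$ involves only $j_1,\dots,j_{i-1}$.

The choice gives $r_i\le\eta p_i(t)$ and $p_i(t)\lambda_ie^{-j_i}\le e/\eta$. The first inequality implies $C_{k(t)}\preceq A_t$, so $\sum_ij_i\le L_t$ and $j\in\mathcal J$. It also implies $A_t+R_t\preceq(1+\eta)A_t$. Thus (A2) yields
$$Q_t\le\Big(1+\frac1{2u}\Big)\big\{k\log(1+2eu)+2ku+2\log(1/\delta)\big\}.$$
For $u\ge1$ we have $\log(1+2eu)\le\log u+2$ and $\log(1+2eu)\le2u$. The stated bound follows. ∎

## APPENDIX B. PROOF OF THEOREM 2

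Throughout, $f\equiv0$, $L$ is large, and
$$M=L^2,\qquad P_*=L^{16+14/\alpha}.$$
The letter $C$ denotes constants that do not depend on $k$ or $L$.

### B.1 | From a straight line to the kernel

> **Lemma 2.** *Let Assumption 3 hold. Suppose that the data at time $t$ consist of $N\le M$ batches. Batch $i$ is taken at $z_i\in[-1,1]$ and has precision $p_i$ and weighted sum $W_i$. Put $P_i=p_1+\dots+p_i$, and let $d_i=z_i-z^*$ for some real $z^*$. Assume that*
> $$z_1=0,\qquad P_1\ge P_*,\qquad \sum_i|W_i|/\sqrt{P_i}\le M,\qquad \max_i\sqrt{P_i}\,|d_i|\le M .$$
> *Then $L_t\le\log P_N+C\log L$, and some $\hat x\in[-1,1]$ satisfies*
> $$\frac{\mu_t(\hat x)^2}{\sigma_t^2(\hat x)}\ge\sum_i(2W_id_i-p_id_i^2)-C .$$

*Proof.* Write $P=P_N$, $\psi=\phi'(0)$ and $\varrho=2M^4/\sqrt{P_*}=2L^{-7/\alpha}$. The hypotheses place $z^*$ and all $z_i$ in $[-\varrho/2,\varrho/2]$. They also give
$$\sum_i|W_id_i|\le M^2,\qquad\sum_ip_id_i^2\le M^3 .$$
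For large $L$ we have $C_0\varrho^\alpha\le M^{-3}$. The mean value inequality therefore gives, for $|x|\le\varrho$,
$$\phi(x)=\phi(z^*)+(x-z^*)\psi+\rho(x),\qquad\|\rho(x)\|\le M^{-3}|x-z^*|. \tag{B1}$$

*The log-determinant.* By (B1),
$$A_t\preceq I+3P\,\phi(z^*)\otimes\phi(z^*)+3M^3\,\psi\otimes\psi+3\sum_ip_i\,\rho(z_i)\otimes\rho(z_i).$$
The last term has trace at most $3M^{-3}$. Since $X\mapsto\log\det(I+X)$ is increasing and subadditive on positive operators, $L_t\le\log P+C\log L$.

Similarly, $A_t-I$ has trace at most $M^{-3}$ on the orthogonal complement of $\phi(z^*)$ and $\psi$. Hence $\operatorname{tr}(I-A_t^{-1})\le2+M^{-3}$, as claimed in Section 3.3.

*The size of $Q_t$.* By linear independence and continuity, there is $g\in\mathcal H$ with $g(z^*)=0$, $\langle g,\psi\rangle=1$ and $\|g\|\le C$. By (B1), $|g(z_i)-d_i|\le CM^{-3}|d_i|$. Therefore
$$Q_t\ge2\langle g,S_t\rangle-\|g\|^2_{A_t}=\sum_i\{2W_ig(z_i)-p_ig(z_i)^2\}-\|g\|^2\ge\sum_i(2W_id_i-p_id_i^2)-C. \tag{B2}$$

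*An input that realizes $Q_t$.* The Cauchy–Schwarz inequality gives
$$\Big\|\sum_ip_i\phi(z_i)\Big\|_{A_t^{-1}}\le\sqrt P,\qquad \sum_ip_i\|\phi(z_i)-\phi(z^*)\|\le C\sqrt{PM^3}.$$
Since $A_t\succeq I$, it follows that $\sigma_t(z^*)\le CM^2/\sqrt P$.

Put $W=\sum_iW_i$ and $D=\sum_iW_id_i$. Choose $W'$ with $|W'-W|=\sqrt P/M^2\le|W'|$, and set $\hat x=z^*+D/W'$. Then $|D/W'|\le M^4/\sqrt P$, so $|\hat x|\le\varrho$. By (B1),
$$S_t-W'\phi(\hat x)=(W-W')\phi(z^*)+\sum_iW_i\rho(z_i)-W'\rho(\hat x).$$
The three terms have $A_t^{-1}$-norms at most $C$, $1/M$ and $1/M$. So, in this norm, $S_t$ lies within distance $C$ of the line spanned by $\phi(\hat x)$. Its projection on that line has squared norm $\mu_t(\hat x)^2/\sigma_t^2(\hat x)$, which is therefore at least $Q_t-C$. Now apply (B2). ∎

### B.2 | Analysis of Algorithm 1

*An identity.* Suppose that $z_{i+1}=z_i-W_i/P_i$ for $i\le N$. Put $z^*=z_{N+1}$ and $\xi_i=W_i/\sqrt{P_i}$. Then $d_i=\sum_{n\ge i}W_n/P_n$. Squaring $d_{i+1}=d_i-W_i/P_i$ gives
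$$2W_id_i-p_id_i^2=\xi_i^2+P_{i-1}d_i^2-P_id_{i+1}^2 .$$
Since $P_0=0$ and $d_{N+1}=0$, we obtain
$$\sum_i(2W_id_i-p_id_i^2)=\sum_i\xi_i^2,\qquad \sqrt{P_i}\,|d_i|\le\sum_n|\xi_n|. \tag{B3}$$

*Parameters.* For a large constant $C_1$, define $a'>0$ by
$$T(a')=\frac{L-C_1\log L}{k+C_1\sqrt k}.$$
Put $\eta=P_*^{-1/4}\le L^{-4}$, and run Algorithm 1 with $a=a'-2\eta$. We have $a'\le\sqrt{L/k}$. Since $k\le L^2$, $a'$ is at least a constant multiple of $L^{-1/2}$. Hence $a>0$ and $ka^2\ge ka'^2-1$ for large $L$.

*Exit times.* Generate the noise from independent standard Brownian motions $B_1,\dots,B_k$, so that batch $i$ has sum $B_i(p)$ at precision $p$. This path is observed on a grid of spacing at most $\Delta=1/\inf_{[-1,1]}V$. For $s\ge0$, define
$$U_1(s)=\frac{B_1(P_*e^s)}{\sqrt{P_*e^s}},\qquad U_i(s)=\frac{B_i(P_{i-1}(e^s-1))}{\sqrt{P_{i-1}e^s}}\quad(i\ge2).$$
By Brownian scaling, these are independent OU processes. The first starts from $\mathcal N(0,1)$ and the others from zero.

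Let $\tau_i$ be the first time at which $|U_i|\ge a'$. From every starting point, the mean of this time is at most $T(a')$. The Markov property then gives $\mathbb E\tau_i^2\le2T(a')^2$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_i\tau_i>L-C_1\log L\Big)\le\frac2{C_1^2}\le\frac{1-\delta}2 . \tag{B4}$$

*Discretization.* Let $E$ be the event that $|U_1(0)|\le L/2$ and that
$$|B_i(p')-B_i(p)|\le\max(p,P_*)^{1/4}\quad\text{for all }i\le k\text{ and }0\le p\le p'\le p+\Delta .$$
The reflection principle and a union bound over $i$ and over intervals of length $\Delta$ show that $\mathbb P(E)\to1$.

On $E$, if the total precision is $P\ge P_*$, the batch sum changes by at most $\eta\sqrt P$ before the next grid point. For large $L$,
$$(a'-\eta)\sqrt P\ge a\sqrt{P+\Delta}.$$
So batch $i$ ends no later than the first grid point at or after the precision corresponding to $\tau_i$. Consequently,
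$$\log P_k\le\log P_*+\sum_i\tau_i+k\Delta/P_* . \tag{B5}$$
The same increment bound gives $a\le|\xi_i|\le a'$ for $i\ge2$, and $a\le|\xi_1|\le L$. Thus $\sum_i|\xi_i|\le L+\sqrt{kL}\le M$. In particular, $|z_i|\le M/\sqrt{P_*}$ and no clipping occurs.

*Conclusion.* For large $L$, with probability greater than $\delta$, $E$ holds and the event in (B4) fails. In that case (B3) verifies the hypotheses of Lemma 2 at the end of batch $k$. For $C_1$ large enough, the lemma and (B5) give $L_t\le L$. We also have $m(t)\le k$ and
$$\mu_t(\hat x)^2/\sigma_t^2(\hat x)\ge ka^2-C\ge k\,\Psi(T(a'))-C-1 .$$
So (1) fails with probability greater than $\delta$ whenever $b^2$ is smaller than the right side. ∎

## APPENDIX C. PROOFS OF THEOREM 3 AND COROLLARY 2

*Proof of Theorem 3.* Put $\ell=L/k$, $a^2=\Psi(\ell)$, $\gamma=\Psi'(\ell)=2a/T'(a)$ and $c=a^2-\gamma\ell$. Following the smooth-fit construction of optimal stopping, define
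$$v(y)=\begin{cases}a^2+\gamma\{T(y)-\ell\},&|y|\le a,\\ y^2,&|y|>a.\end{cases}$$
This function is $C^1$ and piecewise $C^2$. For $0\le\ell'\le\ell$, concavity gives $\gamma\ell'\le\Psi(\ell')\le c+\gamma\ell'$. Taking $\ell'=T(y)$ shows that
$$0\le v(y)-y^2\le c\quad\text{for all }y. \tag{C1}$$

Put $\gamma'=\gamma+2sa^2$. We claim that $\mathcal Gv+\frac s2(v')^2\le\gamma'$ for $|y|\ne a$. For $|y|<a$, this holds because $\mathcal Gv=\gamma$ and $|v'|\le2a$. For $|y|>a$, the left side equals $1-(1-2s)y^2\le1-a^2+2sa^2$. The claim then follows from
$$\gamma=\Big(\sum_{n\ge0}\frac{a^{2n}}{(2n+1)!!}\Big)^{-1}\ge1-a^2 .$$
By Itô's formula, an OU process $U$ started at $y$ therefore satisfies
$$\mathbb E\,e^{sv(U(\theta))}\le e^{sv(y)+s\gamma'\theta}\quad\text{for all }\theta\ge0. \tag{C2}$$

Define the standardized noise at $x_t$ before and after step $t$:
$$U_t^-=\frac{\langle\phi_t,A_{t-1}^{-1}S_{t-1}\rangle}{\sigma_{t-1}(x_t)},\qquad U_t=\frac{\langle\phi_t,A_t^{-1}S_t\rangle}{\sigma_t(x_t)}.$$
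Write $\lambda=\sigma^2_{t-1}(x_t)$. The Sherman–Morrison formula and (A1) give
$$U_t=\frac{U_t^-+\sqrt\lambda\,w_t\varepsilon_t}{\sqrt{1+w_t\lambda}},\qquad L_t-L_{t-1}=\log(1+w_t\lambda),\qquad Q_t-U_t^2=Q_{t-1}-(U_t^-)^2 .$$
Given $\mathcal F_{t-1}$, $U_t$ thus has the law of an OU process started at $U_t^-$ and run for time $L_t-L_{t-1}$.

Let $Y_0=0$ and $Y_t=Q_t+v(U_t)-U_t^2-\gamma'L_t-c\,m(t)$. By (C2),
$$\mathbb E[e^{sY_t}\mid\mathcal F_{t-1}]\le\exp\Big(s\big\{Q_{t-1}+v(U_t^-)-(U_t^-)^2-\gamma'L_{t-1}-c\,m(t)\big\}\Big).$$
If $x_t=x_{t-1}$, the right side equals $e^{sY_{t-1}}$. Otherwise $m(t)=m(t-1)+1$, and (C1) bounds it by $e^{sY_{t-1}}$.

By Ville's inequality and (C1), with probability at least $1-\delta$,
$$Q_t\le\gamma'L_t+c\,m(t)+s^{-1}\log(1/\delta)\quad\text{for all }t.$$
Finally, $\gamma'L+ck=(k+2sL)a^2$. ∎

*Proof of Corollary 2.* Write $\ell=L/k$. By concavity, $k\Psi(L/k)$ is nondecreasing in $k$. It is therefore at least $\Psi(L)$, which tends to infinity.

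For (c), the argument of $\Psi$ in Theorem 2 is at least a constant multiple of $\ell$. So (2) gives the lower bound, and Theorem 1 gives the upper bound.

For (a), part (c) and (2) cover the range $\ell\ge L^{1/4}$. Suppose instead that $k>L^{3/4}$. Theorem 3 with $s=L^{-1/2}$ gives the upper bound. If $k\le L^2$, the argument of $\Psi$ in Theorem 2 is $(1-o(1))\ell$, and concavity gives the lower bound. If $k>L^2$, monotonicity gives
$$b^2_{\rm run}(k,L)\ge b^2_{\rm run}(\lfloor L^2\rfloor,L)=(1-o(1))L,$$
and $L\ge k\Psi(\ell)$.

Part (b) follows from (a), (c), (2) and Proposition 1. ∎

## APPENDIX D. PROOF OF PROPOSITION 2

Put $\epsilon=36\ell/(1-\delta)$. We may assume that $\epsilon<1$. Take $f$, $M$ and $P_*$ as in Appendix B.

Use $N=\lfloor L(L-C_1\log L)\rfloor$ batches of deterministic lengths, with $P_i$ the least multiple of $1/V$ that is at least $P_*e^{(i-1)/L}$. The variables $\xi_i=W_i/\sqrt{P_i}$ are independent centered Gaussians with variances $p_i/P_i$. These variances equal $(1+o(1))/L$ for $i\ge2$. Hence $\sum_i\xi_i^2=(1+o(1))L$ in probability, and $\sum_i|\xi_i|\le2L^{3/2}$ with probability tending to one.

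Compute $z_1=0$ and $z_{i+1}=z_i-W_i/P_i$. When $4^{j-1}<P_i\le4^j$, take batch $i$ at the multiple of $\epsilon2^{-j}$ nearest to $z_i$. Write this point as $z_i+e_i$, so that $|e_i|\le\epsilon/\sqrt{P_i}$. Clip it to $[-1,1]$ if necessary. Clipping does not affect the law of the $W_i$, and with probability tending to one it never occurs.

*The number of distinct points.* Over the batches with a given $j$, the increments of $z_i$ have total variance at most $16\cdot4^{-j}$. By Doob's inequality, the expected range of $z_i$ over these batches is at most $16\cdot2^{-j}$. They therefore use at most $18/\epsilon$ grid points in expectation. There are at most $L$ values of $j$. By Markov's inequality, $k(t)\le L/\ell$ at the end of the experiment with probability at least $(1+\delta)/2$.

*The error.* Let $d_i=z_i-z_{N+1}$. By (B3) and an exchange of summations,
$$\sum_i\{2W_i(d_i+e_i)-p_i(d_i+e_i)^2\}=\sum_i\xi_i^2+2\sum_nW_n\Big(e_n-\frac1{P_n}\sum_{i\le n}p_ie_i\Big)-\sum_ip_ie_i^2 .$$
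The factor in parentheses depends only on $W_1,\dots,W_{n-1}$. Its absolute value is at most $3\epsilon/\sqrt{P_n}$, because $\sum_{i\le n}p_i/\sqrt{P_i}\le2\sqrt{P_n}$. So the middle sum has mean zero and variance $O(L)$. The last sum is at most $(1+o(1))\epsilon^2L$.

With probability tending to one, Lemma 2 applies to the points $z_i+e_i$ with $z^*=z_{N+1}$. For large $C_1$, it gives $L_t\le L$ and an input whose squared standardized error is at least $(1-\epsilon^2-o(1))L$. All these events hold together with probability greater than $\delta$ for large $L$. ∎

## APPENDIX E. PROOF OF THEOREM 4

Let $J_0\ge900$ be a large absolute integer, and let $L\ge L_*=2J_0$. Put
$$n=\min\{k,\lfloor L/(2J_0)\rfloor\},\qquad J=\lfloor L/(2n)\rfloor\ge J_0,\qquad q=\lfloor\tfrac12\log J\rfloor .$$
Identify $f$ with its coefficient vector, and set $f_i=0$ for $i>n$.

We make one run at each of the first $n$ coordinate vectors. A run has checkpoints after $q4^j$ observations, for $j=1,\dots,J$. Let $\Lambda_j$ be the likelihood ratio of mean $2^{-j}$ against mean zero at checkpoint $j$. An independent fair coin assigns each coordinate one of two types.

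- **Type 0.** Here $f_i=0$. At checkpoint $j$, the run accepts and stops with probability $\min(1,\Lambda_j/J)$. It stops at checkpoint $J$ in any case.
- **Type 1.** Here $j$ is drawn uniformly, $f_i=2^{-j}$, and the run stops at checkpoint $j$.

Given $f$, this is a sampling rule. At its end, $m(t)=n\le k$ and $L_t\le n\log(1+q4^J)\le2nJ\le L$. Also $\|f\|\le\sqrt n/2$.

*The two types overlap.* Let $\pi$ be the law of the data from a type 0 run, restricted to the event of acceptance. On data ending at checkpoint $j$, its density relative to pure noise is at most $\Lambda_j/J$. That is the density for type 1, so both data laws dominate $\pi$.

Put $Z=\sum_j\Lambda_j/J$. Under pure noise, $\mathbb EZ=1$ and
$$\mathbb E\Lambda_j\Lambda_{j'}=\exp(q2^{-|j-j'|})\le1+2^{-|j-j'|}e^q .$$
Hence $\mathbb EZ^2\le1+3/\sqrt J\le1.1$. The total mass of $\pi$ is at least
$$1-\mathbb Ee^{-Z}\ge\mathbb EZ-\tfrac12\mathbb EZ^2\ge0.45 .$$

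We may therefore generate each run in two stages. With probability equal to this mass, independently of its coin, the run is declared *ambiguous* and drawn from the normalized $\pi$. Otherwise it is drawn from the normalized remainder of the law for its type.

Let $\mathcal I$ be the set of ambiguous runs. Since $\mathbb E|\mathcal I|\ge0.45n$ and $|\mathcal I|\le n$, we have $\mathbb P(|\mathcal I|\ge n/4)\ge4/15$.

*No narrow band covers both types.* Condition on the data, on $\mathcal I$, and on the coins outside $\mathcal I$. The coins in $\mathcal I$ are still uniform, and the coins and run lengths together determine $f$. Flipping all coins in $\mathcal I$ pairs each $f$ with an equally likely $f'$ such that
$$\|f-f'\|^2_{A_t}\ge q|\mathcal I| .$$
For the unit vector $x$ proportional to $A_t(f-f')$, we have $|f(x)-f'(x)|=\|f-f'\|_{A_t}\,\sigma_t(x)$.

Suppose that $2b+\sqrt n<\sqrt{qn}/2$. On the event $|\mathcal I|\ge n/4$, a band of the form (1) then misses at least one function in each pair, whatever its center. Its failure probability, averaged over $f$, is at least $2/15>1/8$. So it violates Definition 1 for some $f$ and the corresponding rule.

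Therefore $b_{\rm run}\ge(\sqrt q-2)\sqrt n/4$. For large $J_0$, this makes $b_{\rm run}^2$ at least a constant multiple of $n\log J$. If $n=k$, then $n\log J$ has order $k\log(1+L/k)$. If $n<k$, then $n\ge L/(4J_0)$, and $L\ge k\log(1+L/k)$. The theorem follows in both cases. ∎
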